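# A Short Proof of the Best–Ding Decomposition Theorem for Quadratic Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best and Ding reduce an indefinite quadratic program with $n$ variables, $m$ linear constraints and a nonempty bounded feasible region to at most $m$ quadratic programs in $n-1$ variables. We give a short, self-contained proof that the local minimizers of these subproblems determine all global minimizers and all isolated local minimizers of the given problem. We also characterize the non-isolated local minimizers that are determined. Here a point is determined if the method lists it, or if it lies between two listed points having the same parameter value. An example shows that the second possibility cannot be dropped for global minimizers. The proof uses only the minimization of a linear function on a segment and the closedness of finitely many polyhedra.

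**Key words:** Non-convex quadratic program, Local and global minimizers, Decomposition.

## 1. Introduction

We consider the problem

$$\min\{q(x)\mid x\in S\},\qquad q(x)=c'x+x'Cx,\qquad S=\{x\mid a_i'x\le b_i,\ i=1,\dots,m\},\tag{1.1}$$

in which $x$, $c$ and the $a_i$ are column $n$-vectors, $C$ is a symmetric indefinite $(n,n)$ matrix, and a prime denotes transposition. A local minimizer is *isolated* if some neighbourhood of it contains no other local minimizer. The convex hull of a set $X$ is written $\operatorname{conv}X$. Our standing hypothesis is that of Best and Ding [2].

ASSUMPTION 1.1. *The polyhedron $S$ is nonempty and bounded.*

The Decomposition Method of [2] replaces (1.1) by at most $m$ subproblems in a common variable $t$ of dimension $n-1$. The main theorem of that paper [2, Theorem 2.1] asserts that the method determines every global minimizer, every isolated local minimizer and some non-isolated local minimizers. The proof there passes to a parametric linear program, enumerates its extreme points, imposes primal and dual feasibility, and assembles a piecewise quadratic optimal value function. The return from this function to (1.1) is supplied by a separate theorem [1, Theorem 2.4], which belongs to a general theory relating the local minimizers of the two problems. That theory is also the subject of Ding's thesis [3].

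We prove the theorem directly, without this theory. Each subproblem is the restriction of $q$ to a subset of $S$, so minimizers of (1.1) lying in that subset pass to the subproblem at once. In the other direction, every feasible point can be moved into one of these subsets without changing $t$ or increasing $q$. No result of [1], [2] or [3] is needed.

The method, its matrix factorization and the use of $t$ as a parameter are due to Best and Ding. Moving along a line to the boundary without worsening the objective is a classical device in global optimization; see, for example, Tardella [6]. The move we use is the ratio test of the simplex method.

Section 2 contains the theorem and its proof. Section 3 shows that the theorem fails under two stronger readings of its conclusion. The factorization is verified in the Appendix.

## 2. The decomposition theorem

We state the method first, then prove its properties and illustrate the proof on an example from [2].

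### 2.1. THE METHOD

Take $(n,n-1)$ matrices $D$ and $Q$ with

$$C=\tfrac12(DQ'+QD'),\qquad \operatorname{rank}(D)=n-1.\tag{2.1}$$

Such matrices exist because $C$ is indefinite (Appendix A), and any choice will do. By (2.1),

$$q(x)=(c+Qt)'x\qquad\text{whenever } D'x=t.\tag{2.2}$$

Indices $k$ for which $B_k=[D,a_k]'$ is singular are discarded. For every other $k$, write $B_k^{-1}=[H_k,d_k]$, with $d_k$ the last column, and put $x_k(t)=H_kt+b_kd_k$. Thus $x_k(t)$ and $d_k$ are the unique solutions of

$$D'x_k(t)=t,\quad a_k'x_k(t)=b_k\qquad\text{and}\qquad D'd_k=0,\quad a_k'd_k=1.\tag{2.3}$$

Subproblem $k$ is

$$\min\{q(x_k(t))\mid t\in R_k\},\qquad R_k=\{t\mid x_k(t)\in S,\ (c+Qt)'d_k\le0\}.\tag{2.4}$$

This is problem (2.1) of [2]. Indeed, the constraints are the same, and (2.2) together with $D'H_kt=t$ expands the objective as

$$b_kc'd_k+(H_k'c+b_kQ'd_k)'t+t'H_k'CH_kt.$$

The method finds all local minimizers of the subproblems. It *accepts* $t$ if $t$ belongs to at least one $R_k$ and is a local minimizer of every subproblem $k$ with $t\in R_k$. For each accepted $t$ it *lists* the points of

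$$X(t)=\{x_k(t)\mid t\in R_k\}.$$

We say that a point is *determined* if it belongs to $\operatorname{conv}X(t)$ for an accepted $t$. We shall see that these are exactly the optimal solutions, at accepted $t$, of the parametric linear program $\min\{(c+Qt)'x\mid x\in S,\ D'x=t\}$. This is how minimizers are recovered from parameters in [2, Section 1].

Let $v$ span the null space of $D'$. For $t\in D'S$, the set

$$L(t)=\{x\in S\mid D'x=t\}$$

is a segment parallel to $v$, possibly a single point. By (2.2), $q$ is linear on $L(t)$. Let $Y(t)$ be the set of minimizers of $q$ on $L(t)$.

THEOREM 2.1. *Suppose that Assumption 1.1 holds and that $C$ is indefinite. Apply the method with any $D$ and $Q$ satisfying (2.1).*

*(a) Every determined point is a local minimizer of (1.1).*

*(b) Every global minimizer is determined, and the least value of $q$ at a listed point is the optimal value of (1.1).*

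*(c) Every isolated local minimizer is listed.*

*(d) A local minimizer $\bar x$, isolated or not, is determined if and only if all points of $Y(D'\bar x)$ are local minimizers. In particular, $\bar x$ is listed whenever $(c+QD'\bar x)'v\ne0$.*

*Proof.* We first show that

$$Y(t)=\operatorname{conv}X(t)\qquad\text{for all } t\in D'S.\tag{2.5}$$

If $t\in R_k$, then by (2.3) each $x\in L(t)$ equals $x_k(t)-sd_k$, where $s=b_k-a_k'x\ge0$. Hence

$$q(x)=q(x_k(t))-s(c+Qt)'d_k\ge q(x_k(t)),$$

and so $X(t)\subseteq Y(t)$. Now let $w\in\{v,-v\}$ satisfy $(c+Qt)'w\le0$, and move along $L(t)$ in the direction $w$. As $S$ is bounded, the motion is stopped by a constraint $k$ with $a_k'w>0$. Then $B_k$ is nonsingular, the end point reached is $x_k(t)$, and $d_k=w/(a_k'w)$. Thus $t\in R_k$, and this end point is in $X(t)$. If $(c+Qt)'v\ne0$, it is the only point of $Y(t)$. Otherwise both signs of $w$ are allowed, and $X(t)$ contains both ends of $L(t)=Y(t)$. This proves (2.5).

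Next we show that, for $t\in D'S$,

$$t\text{ is accepted}\iff\text{all points of }Y(t)\text{ are local minimizers of (1.1)}.\tag{2.6}$$

Suppose the right side holds. By (2.5), $t$ lies in some $R_k$, and for each such $k$ the point $x_k(t)$ is a local minimizer of (1.1). Since $x_k(\cdot)$ maps $R_k$ continuously into $S$, $t$ is a local minimizer of subproblem $k$. So $t$ is accepted.

Conversely, let $t$ be accepted and $\bar x\in Y(t)$. The sets $R_k$ are closed and finite in number. Hence $t$ has a neighbourhood $U$ such that, for every $k$,

$$u\in U\cap R_k\quad\Longrightarrow\quad t\in R_k\ \text{ and }\ q(x_k(u))\ge q(x_k(t)).$$

If $x\in S$ is close enough to $\bar x$, then $u=D'x\in U$. By (2.5), $u$ lies in some $R_k$, and

$$q(x)\ge q(x_k(u))\ge q(x_k(t))=q(\bar x).$$

This proves (2.6), and (a) follows from (2.5) and (2.6).

Finally, let $\bar x$ be a local minimizer and $t=D'\bar x$. Since $q$ is linear on $L(t)$, we have $\bar x\in Y(t)$. So $\bar x$ is determined exactly when $t$ is accepted, and (2.6) gives the equivalence in (d). If $\bar x$ is a global minimizer, so is every point of $Y(t)$, including those of $X(t)$. As $S$ is compact, a global minimizer exists, and (b) follows. If $\bar x$ is isolated, then $Y(t)=\{\bar x\}$, because points of the segment $Y(t)$ close to $\bar x$ have the same value as $\bar x$ and are therefore local minimizers too. We also have $Y(t)=\{\bar x\}$ if $(c+Qt)'v\ne0$. In either case $t$ is accepted and $X(t)=\{\bar x\}$, which gives (c) and the rest of (d). $\square$

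The proof shows that $X(t)$ has at most two points, both of them ends of $L(t)$. By (b), the global minimizers are precisely the points of those segments $\operatorname{conv}X(t)$, with $t$ accepted, on which $q$ takes its least listed value. If "isolated" is understood as "strict", the proof of (c) still applies, since a strict local minimizer also forces $Y(t)=\{\bar x\}$.

EXAMPLE 2.1. In [2, Example 2.1], $S$ is the unit cube and

$$c=\begin{bmatrix}-1\\-2\\-1\end{bmatrix},\qquad D=\begin{bmatrix}1&0\\-1&1\\3&2\end{bmatrix},\qquad Q=\begin{bmatrix}2&1\\0&-1\\1&1\end{bmatrix}.$$

We may take $v=(-5,-2,1)'$, and then $(c+Qt)'v=8-9t_1-2t_2$. When this slope is negative, $q$ decreases along $v$, and the motion ends on one of the facets $x_1=0$, $x_2=0$, $x_3=1$. When it is positive, the motion is along $-v$ and ends on one of the other three. This explains why three subproblems of that example contain the constraint $9t_1+2t_2\ge8$ and the other three contain its reverse.

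Murty's method [4], as described in [2], also descends to the facets of $S$, and Plutenko [5] gives a recursion over facets that is valid in any ordered field. Both seek a global minimizer, for which it is enough to compare values. Part (a) requires more, because a local minimizer on a facet need not be a local minimizer on $S$. The sign condition in (2.4) and the acceptance test together exclude such points.

## 3. Limits of the theorem

The following example shows that "determined" cannot be replaced by "listed" in Theorem 2.1(b). It also shows that the phrase "some non-isolated local minimizers" cannot be taken to promise at least one whenever they exist.

EXAMPLE 3.1. Let $q(x)=x_1x_2$ and $S=[0,1]\times[-\alpha,1]$, where $\alpha\in\{0,1\}$. Take $D=(1,0)'$ and $Q=(0,1)'$, so that $t=x_1$. The two bounds on $x_1$ are discarded. The bounds on $x_2$ give the following subproblems.

| Constraint | $x_k(t)$ | Objective | $R_k$ |
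|---|---|---|---|
| $-x_2\le\alpha$ | $(t,-\alpha)'$ | $-\alpha t$ | $[0,1]$ |
| $x_2\le1$ | $(t,1)'$ | $t$ | $\{0\}$ |

If $\alpha=0$, every $t\in[0,1]$ is accepted. The listed points are $(0,1)'$ and the points $(t,0)'$, none of which is an isolated minimizer. The global minimizer $(0,\tfrac12)'$ is not listed, although it lies in $\operatorname{conv}X(0)$. Thus the assertion of [2] about all global minimizers would be false if only listed points were counted.

If $\alpha=1$, only $t=1$ is accepted, and it yields the isolated minimizer $(1,-1)'$. The points $(0,x_2)'$ with $0<x_2\le1$ are non-isolated local minimizers, and none of them is determined. This agrees with Theorem 2.1(d), since $Y(0)$ contains $(0,-1)'$, which is not a local minimizer.

## 4. Conclusions

For an indefinite quadratic program with a nonempty bounded feasible region, the Best–Ding theorem follows from two facts. The subproblems supply the minimizing ends of a family of parallel segments, which is (2.5). A parameter is accepted exactly when all minimizers on its segment are local minimizers of the given problem, which is (2.6). These facts account for the global and the isolated local minimizers, and they also identify the non-isolated ones that the method misses.

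## Appendix A. The factorization of $C$

The construction below is Procedure $\Psi_1$ of [2], written in terms of quadratic forms. Since $C$ is symmetric and indefinite, there is a nonsingular change of variables $x=My$ for which

$$x'Cx=y_1^2-y_2^2+\sum_{i=3}^n\lambda_iy_i^2=(y_1+y_2)(y_1-y_2)+\sum_{i=3}^ny_i(\lambda_iy_i).$$

Define $D$ and $Q$ by

$$D'x=(y_1+y_2,\ y_3,\dots,y_n)',\qquad Q'x=(y_1-y_2,\ \lambda_3y_3,\dots,\lambda_ny_n)'.$$

The components of $D'x$ are linearly independent forms, so $\operatorname{rank}(D)=n-1$. Moreover $x'Cx=x'DQ'x$ for all $x$, so $C$ is the symmetric part of $DQ'$. This is (2.1). The matrices of Example 3.1 arise in this way from $x_1=y_1+y_2$, $x_2=y_1-y_2$.

## References

1. Best, M.J. and Ding, B. (1997), Global and local quadratic minimization, *Journal of Global Optimization* 10: 77–90.
2. Best, M.J. and Ding, B. (2000), A decomposition method for global and local quadratic minimization, *Journal of Global Optimization* 16: 133–151.
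3. Ding, B. (1996), *A Parametric Solution for Local and Global Optimization*, Ph.D. thesis, University of Waterloo.
4. Murty, K. (1988), *Linear Complementarity, Linear and Nonlinear Programming*, Heldermann, Berlin.
5. Plutenko, D.O. (2026), Quadratic programming over linearly ordered fields: decidability and attainment of optimal solutions, arXiv:2601.17969.
6. Tardella, F. (1990), On the equivalence between some discrete and continuous optimization problems, *Annals of Operations Research* 25: 291–300.
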